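# Minimax Optimality of Wavelet Bases for Product-Convolution Operators with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed precision in spectral norm, a product-convolution operator on $N$ pixels, with Calderón–Zygmund filters and bounded multipliers, can be stored with $O(N\log N)$ wavelet coefficients. We ask whether another basis would do better, and show that none does. We work on periodic dyadic grids of dimension $d$, with filters of integer smoothness $\alpha\ge1$ and a precision $\eta$ below a fixed constant. For every orthonormal basis, we prove that some product of one convolution and one $\pm1$ multiplier needs at least $cNL\log(2N/L)$ coefficients, where $L=\min(N,\eta^{-2d/(d+2\alpha)})$. The bound persists if the input and output bases differ, or are replaced by frames of bounded condition number. Daubechies wavelets with at least $\alpha$ vanishing moments attain it up to a constant independent of $N$ and $\eta$. The logarithm is caused by the product: in a suitable basis, convolutions and multipliers taken separately need only $o(N\log N)$ coefficients at fixed precision.

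## 1 Introduction

An iterative solver is cheap when its operator is a sparse matrix in the basis used to store the unknown. This basis is usually chosen once, for a whole family of operators. Wavelets are a standard choice, and much is known about how well they compress [6, 8, 12]. Such results do not say whether another basis would compress better. The purpose of this paper is to settle this question for product-convolution operators.

**Product-convolution expansions.** These are the operators of the form
$$
Hf=\sum_{k=1}^m u_k\star(v_k\odot f), \tag{1.1}
$$
where $f$ is a signal with $N$ samples, $\star$ is the convolution and $\odot$ is the pointwise product. They model space-varying blurs: the filters $u_k$ describe the shapes of the impulse responses, and the multipliers $v_k$ describe how these shapes are mixed at each location [10]. We write $U_k$ and $V_k$ for the matrices of the two operations.

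**Wavelet decompositions.** The wavelet coefficients of a singular integral operator decay away from the diagonal [6]. For smoothness $\alpha$ in dimension $d$, keeping $O(N\eta^{-d/\alpha})$ of them gives a spectral error $\eta$ [8, Theorem 4.6.2].

Escande and Weiss [11] showed that the operators (1.1) remain compressible when the multipliers have no regularity at all. They build a wavelet matrix with $O(N\log^2N\,\eta^{-d/\alpha})$ entries, and their proof bounds this number with a single logarithm. They expect that smoother multipliers would remove the logarithm.

In their analysis, the logarithm counts the scales of the wavelets that overlap at a pixel. It therefore looks like a defect of wavelets, especially as multipliers are diagonal in the pixel basis. Could wavelet packets, local cosines, or a basis with no recognizable structure remove it while the multipliers stay rough?

**Lower bounds.** For classes of functions, Donoho [9] proved that unconditional bases are optimal among orthonormal bases, by means of random sign patterns. For matrices, Braverman, Krauthgamer, Krishnan and Sapir [7] proved lower bounds on spectral-norm sparsification in fixed coordinates, by examining one row at a time. Both arguments measure Euclidean errors, which cannot detect the logarithm in our problem (Section 3.3).

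Ailon [2] used an entropy to prove an $N\log N$ bound for well-conditioned computations of the Fourier transform, in a different model. In the opposite direction, Müller and Tomilov [14] showed that in infinite dimension any finite family of operators is very sparse in a basis adapted to it. We know of no earlier lower bound for the operators (1.1) that holds in all bases.

**The contribution.** For Calderón–Zygmund filters of integer smoothness $\alpha$, bounded multipliers and $\eta$ below a constant, we prove that every orthonormal basis needs, in the worst case, a number of coefficients of order at least
$$
\mathcal R(N,\eta)=N L\log_2(2N/L),\qquad L=\min\big(N,\ \eta^{-2d/(d+2\alpha)}\big). \tag{1.2}
$$
The same holds for pairs of well-conditioned frames. This lower bound is our main result. Standard tools show that wavelets attain it, so (1.2) is the minimax rate, jointly in $N$ and $\eta$.

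## 2 Preliminaries

Let $\Omega=(\mathbb Z/2^J\mathbb Z)^d$ with $J\geq1$, let $N=2^{Jd}$ and let $\mathcal E=\mathbb R^\Omega$. We write $|x|$ for the periodic $\ell^\infty$ distance from $x$ to $0$, and $\partial^\beta$ for the forward difference of multi-index $\beta$. The Fourier transform is $\hat u(\omega)=\sum_xu(x)e^{-\mathrm i\omega\cdot x}$, for $\omega\in2\pi2^{-J}\mathbb Z^d\cap[-\pi,\pi)^d$.

Scales are numbered from fine to coarse. The partition of $\Omega$ into dyadic cubes of side $2^i$ is denoted by $\mathcal D_i$, and $P_i$ is the projection that averages over these cubes. A dyadic cube $Q$ with $|Q|>1$ points has $2^d$ children.

The Euclidean norm is $\|\cdot\|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{2\to2}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Row $\lambda$ of a matrix $Z$ is $Z_\lambda$. We recall that $\langle Z,\Theta\rangle=\operatorname{tr}(Z^*\Theta)\le\|Z\|_*\|\Theta\|_{2\to2}$. The quantity we study is
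$$
s_\eta(\Theta)=\min\{\#\operatorname{supp}S\ :\ \|\Theta-S\|_{2\to2}\le\eta\}.
$$
Both the positions and the values of the entries of $S$ are free. Constants hidden in $\lesssim$ depend only on $d$, on the parameters $\alpha$ and $\kappa$ below, and on the wavelet when one is used.

### 2.1 Frames

A *$\kappa$-frame* is a finite family $(\phi_\lambda)$ in $\mathcal E$, viewed as the columns of a matrix $\Phi$, such that $\kappa^{-1}I\preceq\Phi\Phi^*\preceq I$. Orthonormal bases and Parseval frames have $\kappa=1$. Every $\kappa$-frame satisfies
$$
\|\phi_\lambda\|\le1,\qquad \kappa^{-1}\le\sum_\lambda\phi_\lambda(x)^2\le1\quad\text{for all }x\in\Omega. \tag{2.1}
$$
Random signs are always independent and uniform.

**Lemma 2.1.**

(i) *If $\Phi$ is a $\kappa$-frame, $h\in\mathcal E$ and $v$ is a vector of random signs, then $\mathbb E\|\Phi^*(v\odot h)\|_\infty^2\lesssim J\|h\|_\infty^2$.*

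(ii) *If $X$ is a bilinear form in two independent vectors of random signs, then $\mathbb EX^4\le9(\mathbb EX^2)^2$.*

*Proof.* Let $p=\log_2N$. Khintchine's inequality and (2.1) give
$$
\mathbb E\sum_\lambda|\langle\phi_\lambda,v\odot h\rangle|^{2p}\le(2p)^p\|h\|_\infty^{2p}\sum_\lambda\|\phi_\lambda\|^{2p}\le(2p)^pN\|h\|_\infty^{2p}.
$$
Taking $p$-th roots proves (i). For (ii), write $X=\sum_a\epsilon_aY_a$, with $Y_a$ linear in the second vector. Linear forms in random signs satisfy $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hence $\mathbb EX^4\le3\,\mathbb E(\sum_aY_a^2)^2\le9(\sum_a\mathbb EY_a^2)^2$, by Minkowski's inequality. ∎

### 2.2 Orthogonal wavelet bases

Let $\Psi=(\psi_\lambda)$ be the periodic, isotropic, separable Daubechies basis of $\mathcal E$ with at least $\alpha$ vanishing moments [13]. We use only the following properties.

- Each $\psi_\lambda$ has a scale $j\in\{1,\dots,J\}$ and a position $x_\lambda$ on the grid of step $2^j$. At most $2^d$ elements share a scale and a position.
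- It is supported within distance $O(2^j)$ of $x_\lambda$. In particular $\|\psi_\lambda\|_1\lesssim2^{jd/2}$.
- It is the periodization of a sequence on $\mathbb Z^d$ that is supported in a cube of side $O(2^j)$ and orthogonal to the polynomials of degree less than $\alpha$. The only exception is the constant vector, which has scale $J$.

## 3 Main results

### 3.1 Assumptions

The smoothness class of [11] is defined through wavelet coefficients. To compare bases, we need a definition that refers to none of them. We use the discrete form of the kernel condition in [11, Remark 3.1], together with boundedness on $\ell^2$.

**Definition 3.1.** Let $\alpha\ge1$ be an integer. The norm $\|u\|_{(\alpha)}$ is the smallest $C$ such that $\|\hat u\|_\infty\le C$ and
$$
|\partial^\beta u(x)|\le C(1+|x|)^{-d-|\beta|}\qquad\text{for all }x\in\Omega\text{ and }|\beta|\le\alpha .
$$
The class $\mathcal H_\alpha$ consists of the operators (1.1), of any order $m$, with $\sum_k\|u_k\|_{(\alpha)}\|v_k\|_\infty\le1$.

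### 3.2 The lower bound and its sharpness

**Theorem 3.1.** *There are $c,\eta_0>0$, depending only on $d$, $\alpha$ and $\kappa$, with the following property. For all $J\ge1$, all $\eta\in(0,\eta_0]$ and all $\kappa$-frames $\Phi$ and $\Xi$, there exist a filter $u$ with $\|u\|_{(\alpha)}\le1$ and a multiplier $v\in\{-1,1\}^\Omega$ such that*
$$
s_\eta(\Phi^*UV\Xi)\ge c\,\mathcal R(N,\eta).
$$

The matching upper bound combines the classical decay estimates [6] with random rounding of the small entries [1, 3]. It is proved in Appendix A.

**Theorem 3.2.** *For all $H\in\mathcal H_\alpha$ and $\eta\in(0,1]$, we have $s_\eta(\Psi^*H\Psi)\lesssim\mathcal R(N,\eta)$.*

Together, the two theorems give, for all $J\geq 1$ and $\eta\le\eta_0$,
$$
\inf_{\Phi\text{ orthogonal}}\ \sup_{H\in\mathcal H_\alpha}s_\eta(\Phi^*H\Phi)\ \asymp\ \sup_{H\in\mathcal H_\alpha}s_\eta(\Psi^*H\Psi)\ \asymp\ \mathcal R(N,\eta).
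$$

**Remark 3.1.** Theorem 3.1 covers approximations $\|H-BSB'\|_{2\to2}\le\eta$ in which $B$ and $B'$ are fixed invertible matrices with condition numbers at most $\sqrt\kappa$. It suffices to take $\Phi^*=B^{-1}/\|B^{-1}\|_{2\to2}$ and $\Xi=B'^{-1}/\|B'^{-1}\|_{2\to2}$. These matrices may depend on $\eta$ and need not have fast transforms.

**Remark 3.2.** The theorems count the entries of one sparse matrix. They do not address running times or smooth multipliers. For redundant frames, Theorem 3.1 concerns the coefficient matrix $\Phi^*H\Xi$. It does not exclude a sparser $S$ with $\Phi S\Xi^*\approx H$.

### 3.3 Where the logarithm comes from

The logarithm is specific to the spectral norm. Every $H\in\mathcal H_\alpha$ satisfies $|H[x,y]|\le(1+|x-y|)^{-d}$. In the pixel basis, a band with $O(N\eta^{-2})$ entries therefore approximates each row and each column within $\eta$. No argument based only on row, column or Frobenius errors can prove Theorem 3.1.

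The logarithm is also specific to the product of the two factors, as the next result shows. Its proof is in Appendix A.

**Proposition 3.1.** *For $J\ge8$ there is an orthonormal basis $\Psi_0$ such that, for all $\eta\in(0,1]$, all $v\in\mathcal E$ and all $u$ with $\|u\|_{(\alpha)}\le1$,*
$$
s_\eta(\Psi_0^*U\Psi_0)+s_\eta(\Psi_0^*V\Psi_0)\le C(d,\alpha,\eta)\,N(\log\log N)^{1+d/\alpha}.
$$

## 4 Proof of the main result

Fix two $\kappa$-frames $\Phi=(\phi_\lambda)$ and $\Xi=(\xi_\mu)$. We split the frequencies into dyadic bands and examine how $\Phi$ shares each band among its elements.

- A band may be carried by elements that have much energy at or below its frequency. The corresponding rows need many entries. We show this with random signs, in the spirit of [9] (Section 4.2).
- Otherwise the band is spread thinly over many elements, as in the pixel basis. We then test the approximation against a matrix $Z$ with small nuclear norm and small entries (Section 4.4).

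The main difficulty is that one entry of the sparse matrix could serve many bands at once. We rule this out by weighting the terms of $Z$ with Hellinger-type distances, so that each entry of $Z$ is bounded by a telescoping sum. The weights are large on average, because a frame that compresses multipliers carries much information about position (Section 4.3). Telescoping a concave function along a dyadic tree is an idea from the Bellman function method [15]. Comparisons between Hellinger distances and mutual information are familiar from communication complexity [5].

### 4.1 Structure of the test filters

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$, not identically zero, supported in $\{1/2<\|\omega\|_1<1\}$. For $0\le j\le J$, define $g_j$ by $\hat g_j(\omega)=\chi(2^j\omega)$, and let $G_j$ be the convolution with $g_j$. The $G_j$ are real symmetric contractions with mutually orthogonal ranges. Let $T_k=\{0,\dots,2^k-1\}^d$.

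**Lemma 4.1.** *There are $c_0>0$ and an integer $j_*\ge1$, depending only on $d$, such that the following hold for $0\le j\le J$ and all $h$ in the range of $G_j$.*

(i) *$\operatorname{rank}G_j\le2^{-jd}N$. If $j\le J-j_*$, then $\|G_j\|_F^2\ge c_02^{-jd}N$.*

(ii) *$\sum_{t\in T_k}h(x+2^jt)^2\le2^{-jd}\|h\|^2$ for all $x$ and $0\le k\le J-j$.*

(iii) *$\|h-P_ih\|\le2^{d+i-j}\|h\|$ for $0\le i\le J$.*

*Proof.* The spectrum of $g_j$ lies in $[-\pi2^{-j},\pi2^{-j})^d$, which contains $2^{-jd}N$ frequencies. Moreover, $2^{jd}N^{-1}\|G_j\|_F^2$ is a Riemann sum of mesh $2\pi2^{j-J}$ for $(2\pi)^{-d}\int\chi^2$. This proves (i).

These frequencies are distinct modulo $2\pi2^{-j}\mathbb Z^d$. Parseval's identity on the grid of step $2^j$ therefore gives (ii), with equality for $k=J-j$.

Finally, $\|h-h(\cdot+z)\|\le2^{-j}\|z\|_\infty\|h\|$ for $z\in\mathbb Z^d$. Hence
$$
\|h-P_ih\|^2=\sum_{Q\in\mathcal D_i}\frac1{2|Q|}\sum_{x,y\in Q}(h(x)-h(y))^2\le2^{-id}\sum_{\|z\|_\infty<2^i}\|h-h(\cdot+z)\|^2\le2^d4^{i-j}\|h\|^2,
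$$
which implies (iii). ∎

**Lemma 4.2.** *There is $A=A(d,\alpha)\ge1$ such that the Dirac mass has $\|\cdot\|_{(\alpha)}$-norm at most $A$ and, for $0\le k\le J$ and all $\epsilon_{j,t}\in[-1,1]$,*
$$
\Big\|\sum_{j=0}^{J-k}\sum_{t\in T_k}\epsilon_{j,t}\,g_j(\cdot-2^jt)\Big\|_{(\alpha)}\le A\,2^{k(d+\alpha)}.
$$

*Proof.* The claim on the Dirac mass is immediate. The Fourier transform of the sum is bounded by $2^{kd}$, since the $\hat g_j$ have disjoint supports.

By Poisson's formula, $g_j$ is the periodization of $2^{-jd}g(2^{-j}\cdot)$ for a fixed Schwartz function $g$. Thus, for $|\beta|\le\alpha$,
$$
|\partial^\beta g_j(x)|\lesssim2^{-j(d+|\beta|)}(1+2^{-j}|x|)^{-2d-\alpha-2}.
$$
For $t\in T_k$ we have $1+2^{-j-k}|x|\le2(1+2^{-j}|x-2^jt|)$. The points $2^jt$ are distinct in $\Omega$, so $\sum_t(1+2^{-j}|x-2^jt|)^{-d-1}\lesssim1$. The difference $\partial^\beta$ of the double sum is therefore bounded at $x$ by a constant times
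$$
\sum_{j\ge0}2^{-j(d+|\beta|)}(1+2^{-j-k}|x|)^{-d-\alpha-1}\lesssim2^{k(d+|\beta|)}(1+|x|)^{-d-|\beta|}.
$$
The last step follows by splitting the sum where $2^{j+k}$ reaches $1+|x|$. ∎

Until Section 4.5, fix an integer $K$ with $0\le K\le J-j_*$, and set
$$
J_0=J-K-j_*,\qquad \theta^2=2^{-K(d+\alpha)},\qquad \delta^2=(2\kappa)^{-1}2^{-K(d+2\alpha)} .
$$
Note that $\delta\le\theta$. If $K$ is large, then $\delta$ is small and $J$ is large. Define
$$
s=\max\big\{s_\delta(\Phi^*UV\Xi)\ :\ \|u\|_{(\alpha)}\le4A,\ v\in\{-1,1\}^\Omega\big\}.
$$
For each such pair $(u,v)$, fix a matrix $S(u,v)$ with at most $s$ nonzero entries, within spectral distance $\delta$ of $\Phi^*UV\Xi$. We will prove that, for $K$ larger than a constant,
$$
s\gtrsim2^{Kd}N(J_0+1). \tag{4.1}
$$

For $0\le j\le J_0$, put
$$
h_{\lambda j}=G_j\phi_\lambda,\qquad w_{\lambda j}=2^{jd}\|h_{\lambda j}\|^2,\qquad y_{\lambda j}^2=\sum_{i=j}^{J_0}\|h_{\lambda i}\|^2\le1 .
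$$
By Lemma 4.1(i),
$$
c_0\kappa^{-1}N\le\sum_\lambda w_{\lambda j}\le N. \tag{4.2}
$$
We call the pair $(\lambda,j)$ *heavy* if $y_{\lambda j}>\theta$, and *light* otherwise. Let $W$ be the sum of $w_{\lambda j}$ over all heavy pairs.

### 4.2 Heavy pairs

**Lemma 4.3.** *We have $s\gtrsim2^{Kd}W$.*

*Proof.* Let $\gamma_k=2^{-K\alpha/2-k(d+\alpha/2)}$. Draw random signs $v$ and $\epsilon$, and set
$$
u=\sum_{k=0}^K\gamma_k\sum_{i=0}^{J_0}\sum_{t\in T_k}\epsilon_{k,i,t}\,g_i(\cdot-2^it).
$$
Lemma 4.2 gives $\|u\|_{(\alpha)}\le A\sum_{k\le K}2^{(k-K)\alpha/2}\le4A$. Let $s_\lambda$ be the expected number of nonzero entries in row $\lambda$ of $S(u,v)$. Then $\sum_\lambda s_\lambda\le s$.

Fix a heavy pair $(\lambda,j)$ and write $y=y_{\lambda j}$. Since $\theta<y\le1$, there is $k\in\{0,\dots,K\}$ with
$$
2^{(k-K)(d+\alpha)}\le y^2<2^{(k+1-K)(d+\alpha)}. \tag{4.3}
$$
Let $u'$ be obtained from $u$ by reversing all the signs $\epsilon$, except the $\epsilon_{k,i,t}$ with this value of $k$ and $i\ge j$. Row $\lambda$ of $\frac12\Phi^*(U+U')V\Xi$ has entries
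$$
X_\mu=\gamma_k\sum_{i=j}^{J_0}\sum_{t\in T_k}\sum_x\epsilon_{k,i,t}\,v(x)\,h_{\lambda i}(x+2^it)\,\xi_\mu(x).
$$
It lies within $\delta$ of row $\lambda$ of $\frac12(S(u,v)+S(u',v))$. The support $\Gamma$ of the latter row satisfies $\mathbb E\#\Gamma\le2s_\lambda$, because $(u',v)$ has the same law as $(u,v)$.

We have $\mathbb EX_\mu^2=\gamma_k^2\sum_x\xi_\mu(x)^2\sum_{i,t}h_{\lambda i}(x+2^it)^2$. Lemma 4.1(ii), (2.1) and (4.3) give
$$
\sigma^2:=\max_\mu\mathbb EX_\mu^2\le\gamma_k^22^{-jd}y^2,\qquad \Sigma^2:=\sum_\mu\mathbb EX_\mu^2\ge\kappa^{-1}\gamma_k^22^{kd}y^2\ge2\delta^2 .
$$
On the other hand, $\|X\|^2\le\delta^2+(\#\Gamma)^{1/2}(\sum_\mu X_\mu^4)^{1/2}$. Taking expectations and using Lemma 2.1(ii), we get $\Sigma^2\le\delta^2+3\sigma\Sigma\sqrt{2s_\lambda}$. Therefore
$$
s_\lambda\ge\frac{\Sigma^2}{72\sigma^2}\ge\frac{2^{(k+j)d}}{72\kappa}\ge\frac{2^{Kd}\,2^{jd}\,y_{\lambda j}^{2d/(d+\alpha)}}{72\kappa\,2^d}.
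$$

Let $M_\lambda=72\kappa\,2^d2^{-Kd}s_\lambda$. We have shown that every heavy pair satisfies
$$
w_{\lambda j}\le2^{jd}y_{\lambda j}^2\le\min\big(2^{jd},\ M_\lambda(M_\lambda2^{-jd})^{\alpha/d}\big).
$$
Sum over the heavy $j$, using the first bound when $2^{jd}\le M_\lambda$ and the second otherwise. The two geometric series add up to at most $4M_\lambda$. Summing over $\lambda$ gives $W\lesssim2^{-Kd}s$. ∎

### 4.3 Structure of $\Xi$

For a dyadic cube $Q$, define the energies
$$
e_\mu(Q)=\sum_{x\in Q}\xi_\mu(x)^2,\qquad e(Q)=\sum_\mu e_\mu(Q)\in\big[\kappa^{-1}|Q|,\,|Q|\big].
$$
If $|Q|>1$, let $q_\mu(Q)\in\mathbb R^{2^d}$ be the unit vector with coordinates $\sqrt{e_\mu(Q')/e_\mu(Q)}$, indexed by the children $Q'$ of $Q$. We set $q_\mu(Q)=0$ when $e_\mu(Q)=0$. Put
$$
\bar q(Q)=\sum_\mu\frac{e_\mu(Q)}{e(Q)}\,q_\mu(Q),\qquad D(Q)=1-\|\bar q(Q)\|\in[0,1].
$$
The number $D(Q)$ measures how differently the elements of $\Xi$ distribute their energy among the children of $Q$.

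**Lemma 4.4.** *There is $c_1=c_1(d,\kappa)\in(0,1]$ such that, if $K$ is larger than a constant and $s\le N^{5/4}$, then*
$$
\sum_{|Q|>1}|Q|\,D(Q)\ge2c_1NJ .
$$

*Proof.* **Step 1: large entries carry half of the energy.** Call the entry $\xi_\mu(x)$ small if $\xi_\mu(x)^2\le N^{-1/2}\|\xi_\mu\|^2$, and large otherwise. Let $\Xi'=(\xi'_\mu)$ be obtained from $\Xi$ by setting the large entries to zero. For random signs $v$, set $\Theta=\Phi^*V\Xi$ and $Z=\Phi^*V\Xi'$. Let $S=S(u,v)$, where $u$ is the Dirac mass. Then
$$
\mathbb E\langle Z,\Theta\rangle=\sum_{\lambda,\mu,x}\phi_\lambda(x)^2\xi'_\mu(x)^2\ge\kappa^{-1}\|\Xi'\|_F^2,\qquad \|Z\|_*\le\|\Phi\|_F\|\Xi'\|_F\le N.
$$
By Lemma 2.1(i),
$$
\mathbb E\sum_\mu\|Z[\cdot,\mu]\|_\infty^2\lesssim J\sum_\mu\|\xi'_\mu\|_\infty^2\le JN^{1/2}.
$$
The columns of $S$ have norm at most $2$, so the squares of their $\ell^1$ norms add up to at most $4s$. The Cauchy–Schwarz inequality now gives
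$$
\kappa^{-1}\|\Xi'\|_F^2\le\delta N+\mathbb E\langle Z,S\rangle\le\delta N+C(sJN^{1/2})^{1/2}\le\delta N+C\sqrt J\,N^{7/8}.
$$
For $K$ large, it follows that $\|\Xi'\|_F^2\le N/(2\kappa)\le\frac12\|\Xi\|_F^2$.

**Step 2: the index carries information about the position.** Draw a pair $(\boldsymbol\mu,\mathbf x)$ with probabilities $\xi_\mu(x)^2/\|\Xi\|_F^2$. No value of $\mathbf x$ has probability above $\kappa/N$, so its Shannon entropy is at least $\ln(N/\kappa)$.

Each $\xi_\mu$ has at most $\sqrt N$ large entries, and the entry drawn is large with probability at least $1/2$. Conditioning on whether it is large, we see that the entropy of $\mathbf x$ given $\boldsymbol\mu$ is at most $\ln2+\frac34\ln N$. The mutual information thus satisfies
$$
I(\boldsymbol\mu;\mathbf x)\ge\tfrac14\ln N-\ln(2\kappa). \tag{4.4}
$$

**Step 3: decomposition over the cubes.** By the chain rule,
$$
I(\boldsymbol\mu;\mathbf x)=\sum_{|Q|>1}\frac{e(Q)}{e(\Omega)}\,I_Q ,
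$$
where $I_Q$ is the mutual information, given $\mathbf x\in Q$, between $\boldsymbol\mu$ and the child of $Q$ containing $\mathbf x$.

Fix $Q$ and take expectations given $\mathbf x\in Q$. Given $\boldsymbol\mu$, the child has law $\pi_{\boldsymbol\mu}=q_{\boldsymbol\mu}\odot q_{\boldsymbol\mu}$. The mean law $\bar\pi=\mathbb E\pi_{\boldsymbol\mu}$ has coordinates $e(Q')/e(Q)\ge2^{-d}/\kappa$. The Kullback–Leibler divergence is at most the chi-squared divergence, and the mean minimizes the quadratic deviation. Hence
$$
\frac{I_Q}{2^d\kappa}\le\mathbb E\|\pi_{\boldsymbol\mu}-\bar\pi\|^2\le\mathbb E\|\pi_{\boldsymbol\mu}-\bar q\odot\bar q\|^2\le4\,\mathbb E\|q_{\boldsymbol\mu}-\bar q\|^2=4(1-\|\bar q\|^2)\le8D(Q).
$$
Since $e(Q)/e(\Omega)\le\kappa|Q|/N$, we obtain $N\,I(\boldsymbol\mu;\mathbf x)\le2^{d+3}\kappa^2\sum|Q|D(Q)$. We conclude with (4.4). ∎

### 4.4 Light pairs

From now on, $v$ and $\epsilon_0,\dots,\epsilon_{J_0}$ are random signs, $u=\sum_j\epsilon_jg_j$ and $\Theta=\Phi^*UV\Xi$. Lemma 4.2 with $k=0$ gives $\|u\|_{(\alpha)}\le A$. The rows of $\Theta$ are
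$$
\Theta_\lambda=\sum_{j=0}^{J_0}\epsilon_j\,\Xi^*(v\odot h_{\lambda j}).
$$

**Lemma 4.5.** *Let $Z$ be a random matrix whose row $\lambda$ depends only on $v$ and on the $\epsilon_j$ for which $(\lambda,j)$ is light. Then*
$$
\mathbb E\langle Z,\Theta\rangle\le\delta\,\mathbb E\|Z\|_*+3\theta\sqrt s\,\Big(\mathbb E\sum_\lambda\|Z_\lambda\|_\infty^2\Big)^{1/2}.
$$

*Proof.* Let $S=S(u,v)$, so that $\langle Z,\Theta-S\rangle\le\delta\|Z\|_*$. Fix $\lambda$. Let $u'$ be obtained by reversing the $\epsilon_j$ for which $(\lambda,j)$ is heavy, and let $S'_\lambda$ be row $\lambda$ of $\frac12(S(u,v)+S(u',v))$. The reversal preserves $Z_\lambda$ and the law of the signs, so $\mathbb E\langle Z_\lambda,S_\lambda\rangle=\mathbb E\langle Z_\lambda,S'_\lambda\rangle$.

The vector $S'_\lambda$ is within $\delta$ of $\sum_{j\text{ light}}\epsilon_j\Xi^*(v\odot h_{\lambda j})$. This sum has norm at most $\theta$, because the $h_{\lambda j}$ are orthogonal and the light indices form a final segment of $\{0,\dots,J_0\}$. Thus $\|S'_\lambda\|\le2\theta$ and
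$$
\langle Z_\lambda,S'_\lambda\rangle\le2\theta\|Z_\lambda\|_\infty(\#\operatorname{supp}S'_\lambda)^{1/2}.
$$
Since $\sum_\lambda\mathbb E\#\operatorname{supp}S'_\lambda\le2s$, the Cauchy–Schwarz inequality completes the proof. ∎

We now construct the test matrix. Set $c_2=c_0c_1/(12\kappa^2)$, and fix an integer $n>d$ with $2^{d-n}\le c_2$. Let
$$
\mathcal Q=\mathcal D_1\cup\dots\cup\mathcal D_{J_0-n}.
$$
To a cube $Q\in\mathcal D_i$ of this family we attach the band $j=j(Q)=i+n$, and we define
$$
a_\lambda(Q)=\begin{cases}\sum_{x\in Q}h_{\lambda j}(x)&\text{if }(\lambda,j)\text{ is light},\\0&\text{otherwise},\end{cases}
\qquad
b_\mu(Q)=\sqrt{e_\mu(Q)}\,\sin\Big(\frac{\sum_{x\in Q}v(x)\xi_\mu(x)}{\sqrt{e_\mu(Q)}}\Big),
$$
with $b_\mu(Q)=0$ if $e_\mu(Q)=0$. For every dyadic cube $Q$, let
$$
\nu_\lambda(Q)=\sum_{Q''\in\mathcal Q,\ Q''\subseteq Q}a_\lambda(Q'')^2 .
$$
If $|Q|>1$, let $p_\lambda(Q)\in\mathbb R^{2^d}$ have coordinates $\sqrt{\nu_\lambda(Q')/\nu_\lambda(Q)}$, indexed by the children of $Q$. We set $p_\lambda(Q)=0$ when $\nu_\lambda(Q)=0$. Then $\|p_\lambda(Q)\|\le1$, and the weight
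$$
\rho_{\lambda\mu}(Q)=1-\langle p_\lambda(Q),q_\mu(Q)\rangle
$$
lies in $[0,1]$. Among these quantities, only $b_\mu(Q)$ is random. The test matrix is
$$
Z[\lambda,\mu]=\sum_{Q\in\mathcal Q}\epsilon_{j(Q)}\,a_\lambda(Q)\,b_\mu(Q)\,\rho_{\lambda\mu}(Q). \tag{4.5}
$$
It satisfies the hypothesis of Lemma 4.5.

**Lemma 4.6.** *For all values of the signs, the matrix (4.5) satisfies $\|Z\|_*\le2NJ$ and $\sum_\lambda\|Z_\lambda\|_\infty^2\le NJ$.*

*Proof.* Fix $Q\in\mathcal Q$, and consider the vectors $a=(a_\lambda(Q))_\lambda$ and $b=(b_\mu(Q))_\mu$. They satisfy
$$
\|a\|^2\le\|\Phi^*G_j\mathbf 1_Q\|^2\le|Q|,\qquad\|b\|^2\le e(Q)\le|Q|.
$$
Up to its sign, the term of $Q$ in (4.5) is $ab^*-\sum_{Q'}a^{Q'}(b^{Q'})^*$, where $a^{Q'}_\lambda=a_\lambda\,p_\lambda(Q)[Q']$ and $b^{Q'}_\mu=b_\mu\,q_\mu(Q)[Q']$. We have $\sum_{Q'}\|a^{Q'}\|^2\le\|a\|^2$, and likewise for $b$. This term thus has nuclear norm at most $2|Q|$. The first claim follows from $\sum_{Q\in\mathcal Q}|Q|\le NJ$.

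For the second claim, fix $\lambda$ and $\mu$ and let $F(Q)=\sqrt{\nu_\lambda(Q)e_\mu(Q)}$. Then $|a_\lambda(Q)b_\mu(Q)|\le F(Q)$ on $\mathcal Q$. By the definition of the weights, every cube with $|Q|>1$ satisfies
$$
F(Q)\,\rho_{\lambda\mu}(Q)=F(Q)-\sum_{Q'\text{ child of }Q}F(Q')\ \ge0 .
$$
The sum over all such cubes telescopes, so $|Z[\lambda,\mu]|\le F(\Omega)\le\sqrt{\nu_\lambda(\Omega)}$. Finally, $\sum_\lambda\nu_\lambda(\Omega)\le\sum_{Q\in\mathcal Q}|Q|\le NJ$. ∎

**Lemma 4.7.** *The matrix (4.5) satisfies*
$$
2^{nd}\,\mathbb E\langle Z,\Theta\rangle\ge\frac{c_0}{4\kappa^2}\sum_{Q\in\mathcal Q}|Q|D(Q)-W-c_2NJ .
$$

*Proof.* For $x\in Q$, let $f_{\mu Q}(x)=\mathbb E[b_\mu(Q)v(x)\xi_\mu(x)]$. If $\xi_\mu(x)\ne0$, put $z_y=\xi_\mu(y)/\sqrt{e_\mu(Q)}$ for $y\in Q$. By independence of the signs,
$$
f_{\mu Q}(x)=\xi_\mu(x)^2\,\frac{\sin z_x}{z_x}\prod_{y\in Q\setminus\{x\}}\cos z_y .
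$$
For $|z|\le1$, both $\cos z$ and $(\sin z)/z$ lie in $[1-z^2/2,\,1]$. Since $\sum_yz_y^2=1$, we obtain
$$
\tfrac12\xi_\mu(x)^2\le f_{\mu Q}(x)\le\xi_\mu(x)^2. \tag{4.6}
$$
This also holds when $\xi_\mu(x)=0$.

Averaging over $\epsilon$ removes the products of different bands, so
$$
\mathbb E\langle Z,\Theta\rangle=\sum_{Q\in\mathcal Q}\sum_{\lambda,\mu}a_\lambda(Q)\rho_{\lambda\mu}(Q)\sum_{x\in Q}h_{\lambda j}(x)f_{\mu Q}(x),\qquad j=j(Q).
$$
For $Q\in\mathcal D_i$, split $h_{\lambda j}$ into $P_ih_{\lambda j}$ and $h_{\lambda j}-P_ih_{\lambda j}$. Call the two resulting sums $E_1$ and $E_2$. For a light pair, $P_ih_{\lambda j}=a_\lambda(Q)/|Q|$ on $Q$.

**The remainder.** We have $\rho_{\lambda\mu}(Q)\le1$ and $\sum_\mu f_{\mu Q}(x)\le1$. With $j=i+n$, Lemma 4.1(iii) and (4.2) give
$$
|E_2|\le\sum_{i,\lambda}2^{id}\|P_ih_{\lambda j}\|\,\|h_{\lambda j}-P_ih_{\lambda j}\|\le2^{d-n}2^{-nd}\sum_{i,\lambda}w_{\lambda j}\le c_22^{-nd}NJ .
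$$

**The main term.** Observe that
$$
\sum_\mu e_\mu(Q)\rho_{\lambda\mu}(Q)=e(Q)\big(1-\langle p_\lambda(Q),\bar q(Q)\rangle\big)\ge\kappa^{-1}|Q|D(Q).
$$
Together with (4.6), this gives
$$
E_1\ge\frac1{2\kappa}\sum_{Q\in\mathcal Q}D(Q)\sum_\lambda a_\lambda(Q)^2 . \tag{4.7}
$$

By translation invariance, $\|G_j\mathbf 1_Q\|$ is the same for all $Q\in\mathcal D_i$. Apply Lemma 4.1(iii) to the columns of $G_j$, and then Lemma 4.1(i). We get
$$
\frac{N}{|Q|^2}\|G_j\mathbf 1_Q\|^2=\|P_iG_j\|_F^2\ge(1-4^{d-n})\|G_j\|_F^2\ge\frac{c_0}2\,2^{-jd}N .
$$
Summing over all $\lambda$, heavy or light, we therefore have
$$
\sum_\lambda\langle h_{\lambda j},\mathbf 1_Q\rangle^2\ge\kappa^{-1}\|G_j\mathbf 1_Q\|^2\ge\frac{c_0}{2\kappa}2^{-nd}|Q| .
$$
It remains to remove the heavy pairs. Since $D(Q)\le1$ and $\sum_{Q\in\mathcal D_i}\langle h_{\lambda j},\mathbf 1_Q\rangle^2\le2^{-nd}w_{\lambda j}$, their total contribution is at most $2^{-nd}W$. So (4.7) yields
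$$
2^{nd}E_1\ge\frac{c_0}{4\kappa^2}\sum_{Q\in\mathcal Q}|Q|D(Q)-W ,
$$
and the lemma follows. ∎

### 4.5 Gathering everything

*Proof of (4.1).* Let $K\ge K_0$, where the constant $K_0$ is chosen after $c_0$, $j_*$, $c_1$, $c_2$ and $n$. By Lemma 4.3, we may assume that
$$
W\le c_2N(J_0+1)\le c_2NJ .
$$

**Case 1: $2^{K\alpha}<J^2$.** Here $2^{Kd}(J_0+1)\le J^{2d+1}\lesssim N^{1/4}$, so we may also assume that $s\le N^{5/4}$. Lemma 4.4 then applies. Among the generations $\mathcal D_1,\dots,\mathcal D_J$, the family $\mathcal Q$ omits at most $K+j_*+n\le2\log_2J+j_*+n$. This number is at most $c_1J$ if $K_0$ is large. Each generation contributes at most $N$, hence
$$
\sum_{Q\in\mathcal Q}|Q|D(Q)\ge c_1NJ.
$$
Lemma 4.7 gives $\mathbb E\langle Z,\Theta\rangle\ge c_22^{-nd}NJ$. By Lemmas 4.5 and 4.6,
$$
c_22^{-nd}NJ\le2\delta NJ+3\theta\sqrt{sNJ}.
$$
For $K_0$ large, the term in $\delta$ is at most half of the left side. Thus $s\gtrsim\theta^{-2}NJ\ge2^{Kd}NJ$.

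**Case 2: $2^{K\alpha}\ge J^2$.** In this case one band suffices. Since $c_2\le c_0/(2\kappa)$, (4.2) provides a band $j$ in which the $w_{\lambda j}$ of the light pairs add up to at least $c_0N/(2\kappa)$. In place of (4.5), take
$$
Z_\lambda=\epsilon_j2^{jd}\,\Xi^*(v\odot h_{\lambda j})\ \text{ if }(\lambda,j)\text{ is light},\qquad Z_\lambda=0\ \text{ otherwise}.
$$
Then $\mathbb E\langle Z,\Theta\rangle\ge c_0N/(2\kappa^2)$ and $\|Z\|_*\le2^{jd}\operatorname{rank}G_j\le N$. Lemma 2.1(i) and Lemma 4.1(ii) with $k=0$ give
$$
\mathbb E\sum_\lambda\|Z_\lambda\|_\infty^2\lesssim J\sum_\lambda w_{\lambda j}\le JN.
$$
For $K_0$ large, Lemma 4.5 implies $N\lesssim\theta\sqrt{sJN}$. Hence $s\gtrsim2^{Kd}2^{K\alpha}N/J\ge2^{Kd}NJ$. ∎

*Proof of Theorem 3.1.* Write $\delta_K$ for the value of $\delta$ attached to $K$, and set
$$
\eta_0=\min\Big(\frac{\delta_{K_0}}{4A},\frac1{2\kappa A}\Big).
$$
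If $J<K_0+j_*$, take $v=1$ and let $u$ be the Dirac mass divided by $A$. Then $\|\Phi^*UV\Xi\|_{2\to2}\ge1/(\kappa A)>\eta$, so at least one entry is needed. This suffices, since $\mathcal R(N,\eta)\le2N^2\lesssim1$.

Otherwise, let $K$ be the largest integer in $[K_0,J-j_*]$ with $\delta_K\ge4A\eta$. Then $2^{Kd}\le L\lesssim2^{Kd}$, and
$$
\log_2(2N/L)\le1+d(J-K)\lesssim J_0+1 .
$$
By (4.1), there is a pair $(u,v)$ with $\|u\|_{(\alpha)}\le4A$ and $s_{4A\eta}(\Phi^*UV\Xi)\gtrsim\mathcal R(N,\eta)$. Dividing $u$ by $4A$ proves the theorem. ∎

## A Upper bounds

### A.1 Random rounding

Rounding a number $z$ with step $\tau$ means replacing it at random by one of the two neighboring multiples of $\tau$, in such a way that the mean is $z$. The error is at most $\tau$ and has variance at most $\tau|z|$. The result is nonzero with probability at most $|z|/\tau$. Different entries are always rounded independently.

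**Lemma A.1** ([4]). *Let $X$ be an $N\times N$ matrix with independent centered entries bounded by $\sigma_*$. If the variances in each row and each column add up to at most $\sigma^2$, then $\mathbb E\|X\|_{2\to2}\lesssim\sigma+\sigma_*\sqrt J$.*

*Proof.* For entries with fixed moduli and random signs, this is [4, Theorem 3.1 and Corollary 3.2]. In general, symmetrize and condition on the moduli. By the Chernoff bound, the largest squared norm of a row or column has expectation $\lesssim\sigma^2+\sigma_*^2J$. ∎

### A.2 Proof of Theorem 3.2

If $L=N$, we keep all the entries. Otherwise let $R=L^{1/d}$, so that $R^{-d-2\alpha}=\eta^2$, and let $\Theta=\Psi^*H\Psi$. For indices $\lambda$ and $\mu$ of scales $j$ and $k$, put $\ell=\max(j,k)$ and $r=|x_\lambda-x_\mu|$. Call the pair *near* if $r\le C_1R2^\ell$, and *far* otherwise. Here $C_1$ is a large constant depending on the wavelet.

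**Near entries** are kept. The finer wavelet of a pair is near to $O(\min(R^d,2^{-\ell d}N))$ wavelets of scale $\ell$. The number of near pairs is therefore at most a constant times
$$
N\sum_{\ell=1}^J\min(R^d,2^{-\ell d}N)\lesssim\mathcal R(N,\eta). \tag{A.1}
$$

**Far entries** exist only when $2^{\ell d}\le N/L$. Consider a far pair, a point $y\in\operatorname{supp}\psi_\mu$ and a filter $u$. On a cube of side $O(2^j)$ containing $\operatorname{supp}\psi_\lambda$, the differences of order $\alpha$ of $u(\cdot-y)$ are $O(\|u\|_{(\alpha)}r^{-d-\alpha})$. Summing $\alpha$ times from a corner shows that $u(\cdot-y)$ differs there from its Newton polynomial of degree $\alpha-1$ by $O(\|u\|_{(\alpha)}2^{j\alpha}r^{-d-\alpha})$. The vanishing moments and the $\ell^1$ bounds of Section 2.2 then give
$$
|\Theta[\lambda,\mu]|\lesssim2^{(j+k)d/2}\,2^{\ell\alpha}\,r^{-d-\alpha}. \tag{A.2}
$$
In the block of scales $(j,k)$, the absolute row sums and column sums of the far entries are thus respectively
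$$
O\big(2^{(j-k)d/2}R^{-\alpha}\big)\qquad\text{and}\qquad O\big(2^{(k-j)d/2}R^{-\alpha}\big). \tag{A.3}
$$

Round these entries with the step
$$
\tau_{jk}=\min\big(R^{-d-\alpha}2^{-\ell d/2},\ \eta/\sqrt J\big).
$$
By (A.3), the variances in a row add up to $O(R^{-d-2\alpha}\sum_k2^{-kd/2})=O(\eta^2)$, and the same holds for a column. By Lemma A.1, the expected spectral error is $O(\eta)$.

The absolute values of the far entries of the block $(j,k)$ add up to $O(N2^{-(j+k)d/2}R^{-\alpha})$. The expected number of nonzero rounded entries is therefore at most a constant times
$$
\sum_{j,k\,:\,2^{\ell d}\le N/L}N\Big(L\,2^{-\min(j,k)d/2}+\sqrt{LJ}\;2^{-(j+k)d/2}\Big)\lesssim\mathcal R(N,\eta).
$$
Here we used $J\le\log_2(2N/L)+L\le2L\log_2(2N/L)$.

By Markov's inequality, one outcome satisfies both bounds up to constants. Hence $s_{C\eta}(\Theta)\lesssim\mathcal R(N,\eta)$ for some constant $C\geq1$. We conclude by replacing $\eta$ with $\eta/C$, since $\mathcal R(N,\eta/C)\lesssim\mathcal R(N,\eta)$. ∎

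### A.3 Proof of Proposition 3.1

Stop the wavelet transform at scale $j_0=\lceil(2/d)\log_2J\rceil$. The resulting basis $\Psi_0$ consists of the wavelets of scale at most $j_0$ and of $2^{-j_0d}N\le N/J^2$ scaling functions, to which we assign the scale $j_0$. Define near and far pairs as above, for a parameter $R\ge1$. As in (A.1), there are $O(Nj_0R^d)$ near pairs.

For a multiplier, take $R=1$. The far entries vanish because the supports are disjoint, which leaves $O(Nj_0)$ entries.

For a convolution, first consider the pairs that contain at least one wavelet. The bound (A.2) holds for those that are far, since we may use the vanishing moments of either function. By (A.3) and Schur's test, these far entries have norm $O(R^{-\alpha})$ in each of the $j_0\times j_0$ blocks. Discarding them causes an error $O(j_0R^{-\alpha})$. With $R=C(j_0/\eta)^{1/\alpha}$ and $C$ large, this error is at most $\eta/2$, and $O(Nj_0^{1+d/\alpha}\eta^{-d/\alpha})$ entries remain.

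The entries between two scaling functions are $O((1+2^{-j_0}r)^{-d})$. For $r\lesssim2^{j_0}$ this follows from $\|U\|_{2\to2}\le1$, and for larger $r$ from the decay of $u$. The absolute row and column sums of this block are thus $O(J)$. Round it with the step $c\eta^2/J$, where $c$ is a small constant. By Lemma A.1, the expected error is at most $\eta/6$. The expected number of nonzero entries is $O(2^{-j_0d}NJ^2\eta^{-2})=O(N\eta^{-2})$. Markov's inequality gives an outcome with error at most $\eta/2$ and $O(N\eta^{-2})$ entries. Since $j_0\lesssim\log\log N$, the proposition follows. ∎
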